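\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\UU{\mathbb{U}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\1{\mathbf{1}}

\begin{document}
\title{On Score-Function Tests without Fisher Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kutoyants showed that the score-function process of a regular nonlinear
autoregression, taken at the MLE, converges to a time-changed Brownian bridge.
We ask what remains of this when the innovation density has a cusp and the
Fisher information is infinite. We prove that if each score is averaged over
the posterior law, then the self-normalized process still converges to a
Brownian bridge, although the limit log-likelihood is a fractional Brownian
motion with drift. The statistic has no tuning constants and is the same for
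regular and singular models. The resulting goodness-of-fit tests are
asymptotically distribution free and detect local alternatives at the best
possible rate. For a cusp of order $\kappa<1/2$ this rate is
$n^{-1/(2\kappa+1)}$ instead of $n^{-1/2}$. The tests are also asymptotically
independent of the likelihood. For several parameters we describe exactly the
alternatives which no test with this independence can detect. For a linear
autoregression with intercept these are all the local alternatives.
\end{abstract}
\noindent MSC 2020 Classification: 62M02, 62G10, 62G20.

\bigskip
\noindent {\sl Key words}: \textsl{goodness-of-fit tests, score-function
process, nonlinear AR, cusp-type singularity, fractional Brownian motion,
asymptotically distribution free tests.}

\section{Introduction}

This work concerns goodness-of-fit (GoF) testing for the time series
$$
X_j=S\left(X_{j-1}\right)+\varepsilon_j,\qquad j=1,\ldots,n,
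$$
whose innovations are i.i.d., independent of $X_0$, and have a known density
$f$. The basic hypothesis is
$$
{\cal H}_0\quad:\qquad S(x)=S(\vartheta,x),\qquad\vartheta\in\Theta=(a,b),
$$
with a bounded interval $\Theta$. We look for asymptotically distribution free
(ADF) tests in the class ${\cal K}_\alpha$ of tests whose rejection probability
tends to $\alpha\in(0,1)$ for every true value $\vartheta_0\in\Theta$. We do
not suppose that $f$ has finite Fisher information.

We begin with the regular case. Write
$$
f_j(\vartheta)=f\left(X_j-S(\vartheta,X_{j-1})\right),\qquad
L(\vartheta)=\prod_{j=1}^nf_j(\vartheta),\qquad h(x)=\dot S(\vartheta_0,x),
$$
where a dot denotes differentiation in $\vartheta$. Let $\mu$ be the invariant
law, ${\rm I}(\vartheta)$ the Fisher information and $\hat\vartheta_n$ the
maximum likelihood estimator (MLE). For $\ln f$ with three bounded derivatives,
Kutoyants \cite[Section 3.2]{Kut} obtained the limit of the score-function
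process
\begin{equation}
\label{kut}
\frac1{\sqrt{n{\rm I}(\hat\vartheta_n)}}\sum_{j=1}^n
\frac{\dot f_j(\hat\vartheta_n)}{f_j(\hat\vartheta_n)}\1_{\{X_{j-1}<x\}}
\Longrightarrow
B\left(\frac{\int_{-\infty}^xh^2\,\dd\mu}{\int h^2\,\dd\mu}\right).
\end{equation}
Here $B$ is a Brownian bridge. So a weight and a change of time give an ADF
test, and the transformation of Khmaladze \cite{Kh81} is not needed.

Now take $S(\vartheta,x)=\vartheta x$ and $f(y)=c\exp(-|y|^\kappa)$ with
$0<\kappa<1/2$. The scores have infinite variance. The function $-\ln L$ is
strictly concave between the points $X_j/X_{j-1}$, so an interior MLE is one of
these points and one term of the sum in \eqref{kut} has a pole there. For
such densities the MLE and the Bayes estimators of a shift have non-Gaussian
limits \cite{PR}, \cite{IH}. It is natural to ask whether anything is left of
\eqref{kut}.

Our goal is to show that the Brownian bridge is left, provided that the
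substitution of an estimator is replaced by averaging. Introduce the {\it
posterior scores}
\begin{equation}
\label{eta}
\eta_j=\frac{\int_\Theta\dot f_j(\vartheta)\prod_{i\ne j}f_i(\vartheta)\,
\dd\vartheta}{\int_\Theta L(\vartheta)\,\dd\vartheta}.
\end{equation}
These are the posterior means of $\dot f_j/f_j$ for the uniform prior. Put
$$
U_n(x)=\frac{\sum_j\eta_j\1_{\{X_{j-1}<x\}}}{\big(\sum_j\eta_j^2\big)^{1/2}},
\qquad
\tau_n(x)=\frac{\sum_j\eta_j^2\1_{\{X_{j-1}<x\}}}{\sum_j\eta_j^2},
$$
and form the Cram\'er-von Mises and Kolmogorov-Smirnov type statistics
\begin{equation}
\label{stat}
\Delta_n=\int U_n(x)^2\,\dd\tau_n(x),\qquad\Delta_n^*=\sup_x|U_n(x)|.
\end{equation}

The singularity of $f$ is described by an index $H\in(1/2,1]$. We have $H=1$
for every density with finite Fisher information and $H=\kappa+1/2$ for a cusp.
We obtain three results.
\begin{itemize}
\item Under ${\cal H}_0$ we have $U_n(x)\Rightarrow B(\tau(x))$ and
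$\tau_n(x)\to\tau(x)$, where
\begin{equation}
\label{tau}
\tau(x)=\frac{\int_{-\infty}^x|h|^{2H}\,\dd\mu}{\int|h|^{2H}\,\dd\mu}.
\end{equation}
Hence the classical tables apply to \eqref{stat} for all $H$ (Proposition
\ref{P1}).
\item Consider the alternatives $S(\vartheta_0,x)+\varphi_ng(x)$, where
$\varphi_n$ is $n^{-1/(2H)}$ up to a slowly varying factor. The tests have
nontrivial power whenever $g/h$ is not constant on $\{h\ne0\}$. No test attains
a better rate (Proposition \ref{P2}).
\item The tests are asymptotically independent of the likelihood. If $H<1$ and
$\vartheta$ is a vector, then some test with this property detects $g$ if and
only if $g$ is not a homogeneous function of the gradient of $S$ in $\vartheta$
(Proposition \ref{P3}). For $S=\vartheta_1+\vartheta_2x$ every $g$ is such a
function.
\end{itemize}

Here is a formal explanation of the first result. The log-likelihood ratio at
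$\vartheta_0+\varphi_nu$ of the observations with $X_{j-1}<x$ converges to
$$
W(\tau,u)-\tau\,\frac{|u|^{2H}}2=\tau\ln Z(u)+W^\circ(\tau,u),\qquad
\tau=\tau(x).
$$
The field $W$ is a Wiener process in $\tau$ and a fractional Brownian motion
(fBm) in $u$. The process $Z$ is the limit of the whole likelihood ratio, and
$W^\circ$ is a Brownian bridge in $\tau$, independent of $Z$. The cumulated
posterior scores correspond to
$$
\int Z(u)\,\dd_u\big[\tau\ln Z(u)+W^\circ(\tau,u)\big]
=\tau\int\dd Z(u)+\int Z(u)\,\dd_uW^\circ(\tau,u).
$$
The first term is zero. Given $Z$, the second is a Brownian bridge multiplied
by a constant, which the self-normalization removes. For $H<1$ the derivatives
in $u$ have no limit, and the main part of the proof is the passage to the
limit in this integral.

Cumulated scores were used to test the constancy of parameters in \cite{Ny},
\cite{HK}. For ADF tests in regression and autoregression see, e.g., \cite{KS},
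\cite{KK}, \cite{EPV}. These works use sums of square integrable terms
normalized by $\sqrt n$, and for $H<1$ such sums do not react to our
alternatives (Section \ref{other}). Testing with one-sided errors, where the
model is Poissonian, is studied in \cite{RW}. Estimation in cusp models and the
fBm limit of the likelihood go back to \cite{PR}, \cite{IH}; see the survey
\cite{DKKN}. Posterior means of scores are familiar as derivatives of marginal
likelihoods \cite{Lo}. We know of no earlier limit theorem for their cumulative
sums in a singular model, and of no ADF test of a parametric regression
function at the cusp rate. The proofs use Hellinger estimates in the manner of
\cite{IH}, the chaining with truncation of Ossiander \cite{Os} and the
refinement of Riemann sums of Young \cite{Yo}.

\section{Posterior Score-Function Process}

\subsection{Conditions.}

Denote the squared Hellinger distance between shifts of $f$ by
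$$
D(\delta)=\int\left[\sqrt{f(y-\delta)}-\sqrt{f(y)}\right]^2\dd y.
$$
The conditions on the innovations are the following.

\medskip
${\cal F}.$ {\it The density $f$ is absolutely continuous, $f'\in L^1(\RR)$,
and $D$ varies regularly at $0+$ with index $2H$, where $1/2<H\le1$.}

\medskip
${\cal L}.$ {\it For every $\epsilon>0$, as $\delta\to0$,}
$$
\int\left[\sqrt{f(y-\delta)}-\sqrt{f(y)}\right]^2
\1_{\left\{\left|\sqrt{f(y-\delta)}-\sqrt{f(y)}\right|>\epsilon\sqrt{f(y)}
\right\}}\dd y=o\left(D(\delta)\right).
$$

Since $D(\delta)\le|\delta|\int|f'|$ and $\sqrt D$ is subadditive, the index
can only lie in $[1,2]$. Thus ${\cal F}$ excludes one endpoint. The condition
${\cal L}$ is the Lindeberg condition for the likelihood ratios. It holds
whenever $\ln f$ is uniformly continuous. If the Fisher information of $f$ is
finite, then $\sqrt f$ is differentiable in quadratic mean and both conditions
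hold with $H=1$.

The next two conditions are imposed for each $\vartheta_0\in\Theta$.

\medskip
${\cal R}.$ {\it The function $S(\vartheta,x)$ is measurable, continuously
differentiable in $\vartheta\in[a,b]$, and
$|\dot S(\vartheta,x)|\le K(x)=C_0(1+|x|)^p$ with some $C_0\ge1$, $p\ge0$.
Under $\vartheta_0$ the series is stationary and ergodic, and its marginal law
$\mu$ has moments of all orders.}

\medskip
${\cal I}.$ {\it Neither $h$ nor any of the functions
$S(\vartheta,\cdot)-S(\vartheta_0,\cdot)$,
$\vartheta\in[a,b]\setminus\{\vartheta_0\}$, vanishes $\mu$-a.e.}

\medskip
The variables \eqref{eta} are well defined. Indeed, for fixed $x,\vartheta$ and
almost all $y$,
$$
f(y-S(\vartheta,x))-f(y-S(a,x))
=-\int_a^\vartheta f'(y-S(t,x))\,\dot S(t,x)\,\dd t.
$$
This is clear for smooth $f$ and follows in general by approximating $f$ and
$f'$ in $L^1$. For almost all $y$ both sides are continuous in $\vartheta$.
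Hence $f_j(\cdot)$ is absolutely continuous with probability 1. We set the
statistics equal to zero if a denominator vanishes. The proofs show that the
probability of this event tends to zero.

We fix $\vartheta_0$ and write $\Pb_0$, $\Ex_0$ for the corresponding law and
expectation. The symbol $\Ex^{j-1}$ means conditional expectation given
$X_0,\ldots,X_{j-1}$. The letters $C,c$ denote positive constants, and $n$ is
supposed large. The density $f$ is bounded, and the density of $\mu$ has the
same bound. In particular the function \eqref{tau} is continuous. Define a
measure $\nu$ and choose $\varphi_n\to0+$ by
$$
\nu=\frac{\mu}{\int|h|^{2H}\dd\mu},\qquad
4nD(\varphi_n)\int|h|^{2H}\dd\mu\longrightarrow1.
$$
Fix $\beta\in(1,2H)$. By Potter's bound \cite[Theorem 1.5.6]{BGT},
$D(s)/D(t)\le2(s/t)^\beta$ for $0<s\le t\le\delta_0$. The function $D$ is even
and bounded away from zero outside $(-\delta_0,\delta_0)$, and $\sqrt D$ is
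subadditive. Therefore
\begin{align}
nD(\varphi_nt)&\le C\left(|t|^\beta+t^2\right),\qquad t\in\RR,\label{up}\\
nD(\delta)&\ge c\left(\min(|\delta|,1)/\varphi_n\right)^\beta,\qquad
|\delta|\ge\varphi_n.\label{low}
\end{align}

\subsection{Likelihood Ratios.}

We need a maximal inequality in $x$ which uses second moments only. Let $G$ be
the Cauchy distribution function and $Y_j=G(X_{j-1})$. For a half-open dyadic
interval $I\subset[0,1)$ put
$$
A_j(I)=\frac1n\sum_{i=1}^jK(X_{i-1})^2\,\1_{\{Y_i\in I\}}.
$$
For $\lambda\ge1$ let $j_*$ be the largest $j\in\{0,\ldots,n\}$ such that
$A_j(I)\le\lambda|I|^{3/4}$ for all such $I$ of length $|I|\ge1/n$. The event
$\{j\le j_*\}$ depends only on $X_0,\ldots,X_{j-1}$. Write
$\Omega_n(\lambda)=\{j_*=n\}$.

\begin{lemma}
\label{L1}
Let ${\cal F}$ and ${\cal R}$ hold.

{\rm (a)} $\Pb_0\left(\Omega_n(\lambda)\right)\ge1-C\lambda^{-8}$.

{\rm (b)} Under an arbitrary law of the observations let $\xi_1,\ldots,\xi_n$
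be martingale differences with $\Ex^{j-1}\xi_j^2\le K(X_{j-1})^2/n$, and let
$M_n(t)=\sum_j\xi_j\1_{\{Y_j<t\}}$. Then
$$
\Ex\Big[\sup_{0\le t\le1}M_n(t)^2;\ \Omega_n(\lambda)\Big]\le C(\lambda).
$$

{\rm (c)} If the law is $\Pb_0$ and, in addition,
$\sum_j\Ex_0\xi_j^2\1_{\{|\xi_j|>\epsilon\}}\to0$ for all $\epsilon>0$, then
the processes $M_n$ are asymptotically equicontinuous.
\end{lemma}
{\bf Proof.} (a) Let $|I|\ge1/n$ and $\varrho=|I|^{-1/(32p+32)}$. By Jensen's
inequality, the part of $A_n(I)$ with $|X_{i-1}|>\varrho$ has eighth moment at
most $\int_{|x|>\varrho}K^{16}\dd\mu\le C|I|^{15/2}$. The set
$\{|x|\le\varrho:G(x)\in I\}$ has length at most $C\varrho^2|I|$, and the
conditional densities of the observations are bounded. So the number of visits
to this set is stochastically smaller than a binomial variable with mean at
most $Cn\varrho^2|I|$. As $n\varrho^2|I|\ge1$, the other part of $A_n(I)$ has
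eighth moment at most $C\varrho^{16p+16}|I|^8=C|I|^{15/2}$. Markov's inequality
gives
$$
1-\Pb_0(\Omega_n(\lambda))\le C\lambda^{-8}\sum_{k\ge0}2^k\,2^{6k}\,2^{-15k/2}.
$$

(b), (c) Replace $\xi_j$ by $\xi_j\1_{\{j\le j_*\}}$, which changes nothing on
$\Omega_n(\lambda)$. The constants may now depend on $\lambda$. Let $\xi_j^k$
be the conditionally centered version of $\xi_j\1_{\{|\xi_j|\le2^{-k/2}\}}$.
Denote by $M[s,t)$ and $M^k[s,t)$ the sums of $\xi_j$ and of $\xi_j^k$ over
$Y_j\in[s,t)$. Put $t_k=2^{-k}\lfloor2^kt\rfloor$ and
$l=\lfloor\log_2n\rfloor$. For $m\le l$ we have
\begin{align}
M[t_m,t)&=(M-M^m)[t_m,t)+\sum_{k=m}^{l-1}M^{k+1}[t_k,t_{k+1})\nonumber\\
&\quad+\sum_{k=m}^{l-1}(M^k-M^{k+1})[t_k,t)+M^l[t_l,t).\label{chain}
\end{align}

Let $k\le l$. Consider any martingale differences bounded by $2\cdot2^{-k/2}$
with conditional variances at most $\Ex^{j-1}\xi_j^2$. By Burkholder's
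inequality \cite[Theorem 2.11]{HH}, their sum over $Y_j\in I$, where $I$ is
dyadic of length $2^{-k}$, has fourth moment at most $C(2^{-3k/2}+2^{-2k})$.
The maximum of the absolute values of these $2^k$ sums therefore has $L^4$ norm
at most $C2^{-k/8}$. This bounds the terms of the first sum in \eqref{chain}
uniformly in $t$.

For the second sum put $v_j=|\xi_j|\1_{\{2^{-(k+1)/2}<|\xi_j|\le2^{-k/2}\}}$.
Then
$$
|\xi_j^k-\xi_j^{k+1}|\le\left(v_j-\Ex^{j-1}v_j\right)+2\Ex^{j-1}v_j.
$$
Sum this over $Y_j\in I$, where $I$ is the dyadic interval of length $2^{-k}$
containing $[t_k,t)$. The centered terms obey the preceding bound. The other
terms give at most $C2^{k/2}A_{j_*}(I)\le C2^{-k/4}$. The last term of
\eqref{chain} is at most $C2^{-l/2}\,n\,2^{-3l/4}\le C2^{-l/4}$, because
$K\ge1$. Thus all terms of \eqref{chain} except the first have together a
supremum with $L^4$ norm at most $C2^{-m/8}$.

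The first term is bounded by $\sum_j(\bar v_j+\Ex^{j-1}\bar v_j)$, where
$\bar v_j=|\xi_j|\1_{\{|\xi_j|>2^{-m/2}\}}$. For $m=0$ this sum has $L^2$ norm
at most $\sqrt\lambda+2\lambda$. Since also $\Ex M[0,1)^2\le\lambda$, we get
(b). Under the condition of (c) its expectation tends to zero for each fixed
$m$. Letting $n$, then $m$, then $\lambda$ tend to infinity we get (c).
\hfill$\Box$

\bigskip
We call a sequence of functions $g_n$ {\it admissible} with limit $g$ if
$g_n\to g$ pointwise and $|g_n|\le\bar g\in L^2(\mu)$. With
$\varepsilon_j=X_j-S(\vartheta_0,X_{j-1})$ put
$$
\ell_j(g_n)=\ln\frac{f\left(\varepsilon_j-\varphi_ng_n(X_{j-1})\right)}
{f(\varepsilon_j)},\qquad\Lambda_n(g_n)=\sum_{j=1}^n\ell_j(g_n).
$$
Then $\Lambda_n(g)$ is the log-likelihood ratio with respect to $\Pb_0$ of the
law $\Pb_{n,g}$, under which $X_0\sim\mu$ and
$S=S(\vartheta_0,\cdot)+\varphi_ng$. Let
$$
\rho(s,t)=\tfrac12\left(|s|^{2H}+|t|^{2H}-|s-t|^{2H}\right),
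$$
and let $\Lambda(g)$, $g\in L^2(\mu)$, be the Gaussian family with
$$
\Ex\Lambda(g)=-\frac12\int|g|^{2H}\dd\nu,\qquad
{\rm Cov}\left(\Lambda(g),\Lambda(\tilde g)\right)=\int\rho(g,\tilde g)\,\dd\nu.
$$
Weak convergence of processes in $x$ is understood in the uniform norm
\cite{VW}.

\begin{lemma}
\label{L2}
Let ${\cal F},{\cal L},{\cal R}$ hold and let $h$ be nonzero in $L^2(\mu)$. For
admissible sequences we have, in $\Pb_0$-probability and uniformly in $x$,
$$
\max_j|\ell_j(g_n)|\to0,\qquad
\sum_j\ell_j(g_n)\ell_j(\tilde g_n)\1_{\{X_{j-1}<x\}}\to
\int_{-\infty}^x\rho(g,\tilde g)\,\dd\nu.
$$
Moreover $\Lambda_n(g_n)\Rightarrow\Lambda(g)$. If $\bar g\le CK$, then also
$\Lambda_n(g_n\1_{(-\infty,x)})\Rightarrow\Lambda(g\1_{(-\infty,x)})$ as
processes in $x$. These limits hold jointly for any finite number of sequences.
\end{lemma}
{\bf Proof.} Put $\chi(t)=\max(-1,\min(t,1))$ and
$$
r_\delta=\sqrt{f(\varepsilon_1-\delta)/f(\varepsilon_1)},\qquad
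\zeta_\delta=\chi(2\ln r_\delta).
$$
For $r\ge0$ we have $|\chi(2\ln r)|\le C|r-1|$ and
$$
\chi(2\ln r)=2(r-1)-(r-1)^2\left(1+\omega(r)\right),
$$
where $\omega$ is bounded and $\omega(r)\to0$ as $r\to1$. Since
$\Ex(r_\delta-1)=-D(\delta)/2$ and $\Ex(r_\delta-1)^2\le D(\delta)$, we obtain,
without using ${\cal L}$,
\begin{equation}
\label{zeta}
|\Ex\zeta_\delta|+\Ex\zeta_\delta^2\le CD(\delta),\qquad\delta\in\RR.
\end{equation}
By ${\cal L}$ the sets $\{f=0\}$ and $\{|r_\delta-1|>\epsilon\}$ contribute
$o(D(\delta))$ to $D(\delta)$. Hence, as $\delta,\delta'\to0$,
\begin{gather*}
\Ex\zeta_\delta=-2D(\delta)+o(D(\delta)),\qquad
\Ex\zeta_\delta^2\1_{\{|\zeta_\delta|>\epsilon\}}=o(D(\delta)),\\
\Ex\zeta_\delta\zeta_{\delta'}
=2\left[D(\delta)+D(\delta')-D(\delta-\delta')\right]
+o\left(D(\delta)+D(\delta')\right).
\end{gather*}

Take $\delta=\varphi_ng_n(x)$ and $\delta'=\varphi_n\tilde g_n(x)$. By regular
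variation, for every $x$,
$$
n\Ex\zeta_\delta\to-\frac{|g(x)|^{2H}}2\,\frac{\dd\nu}{\dd\mu},\qquad
n\Ex\zeta_\delta\zeta_{\delta'}\to\rho(g(x),\tilde g(x))\,\frac{\dd\nu}{\dd\mu},
$$
while $n\Ex\zeta_\delta^2\1_{\{|\zeta_\delta|>\epsilon\}}$ and
$n(\Ex\zeta_\delta)^2$ tend to zero. By \eqref{up}, \eqref{zeta} and dominated
convergence these four limits hold in $L^1(\mu)$. So the variables
$\chi(\ell_j(g_n))$, centered or not, satisfy the Lindeberg condition. In
particular $\max_j|\ell_j(g_n)|\to0$, and with probability tending to 1 the
truncation changes nothing.

By stationarity and the ergodic theorem, the sums of the conditional means and
covariances over $X_{j-1}<x$ converge to the corresponding integrals. The
martingale central limit theorem and the convergence of sums of squares
\cite[Corollary 3.1, Theorem 2.23]{HH} give all the assertions for finitely
many values of $x$. Monotone functions with a continuous limit on
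$[-\infty,\infty]$ converge uniformly. This gives the uniformity for the sums
of products (by polarization) and for the sums of conditional means (after
$n\Ex\zeta_\delta$ is replaced by its $L^1$ limit). If $\bar g\le CK$, then
Lemma \ref{L1}(c) gives the tightness of the centered sums. \hfill$\Box$

\subsection{Approximation of the Posterior Scores.}

Let $\UU_n=\{u:\vartheta_0+\varphi_nu\in[a,b]\}$. For $u\in\RR$ let
$\vartheta_u$ be the point of $[a,b]$ nearest to $\vartheta_0+\varphi_nu$, and
let $\Pb_u$ be the law of the observations with parameter $\vartheta_u$ and
$X_0\sim\mu$. Put
$$
z_j(u)=\frac{f_j(\vartheta_u)}{f_j(\vartheta_0)},\qquad
Z_n(u)=\prod_{j=1}^nz_j(u),\qquad
\bar\eta_j=\int_\RR z_j'(u)\prod_{i\ne j}z_i(u)\,\dd u.
$$
The vector $\bar\eta$ is a positive multiple of $\eta$, so it gives the same
$U_n$ and $\tau_n$. We measure vectors $y\in\RR^n$ by the random norm
$$
\|y\|=\sup_x\Big|\sum_jy_j\1_{\{X_{j-1}<x\}}\Big|+\Big(\sum_jy_j^2\Big)^{1/2}
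\le2\sum_j|y_j|.
$$
For an interval $J=[u,v]$ define the number $w(J)$ and the vectors $\chi(J)$,
$\Xi(J)$ by
$$
w(J)=\min\left(Z_n(u),Z_n(v)\right),\quad
\chi_j(J)=\chi\left(\ln\frac{z_j(v)}{z_j(u)}\right),\quad
\Xi(J)=w(J)\,\chi(J),
$$
with $\chi(J)=0$ if $w(J)=0$. Let ${\cal J}_N$ be the partition of $[-N,N]$
into intervals of length $2^{-N}$, and let
$\eta^N=\sum_{J\in{\cal J}_N}\Xi(J)$. This vector contains no derivatives and
involves a number of parameter values which does not depend on $n$.

\begin{lemma}
\label{L3}
Let ${\cal F},{\cal R},{\cal I}$ hold. Then for every $\epsilon>0$
$$
\lim_{N\to\infty}\limsup_{n\to\infty}
\Pb_0\left(\|\bar\eta-\eta^N\|>\epsilon\right)=0.
$$
Moreover, $\|\bar\eta\|$ is bounded in probability and $\sum_j\bar\eta_j\to0$
in probability.
\end{lemma}
{\bf Proof.} {\it Step 1: decay of the likelihood.} The function
$$
\min\left(1,\frac{|S(\vartheta,x)-S(\vartheta_0,x)|}{|\vartheta-\vartheta_0|}
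\right),
$$
extended by continuity to $\vartheta_0$, is bounded and continuous in
$\vartheta\in[a,b]$. By ${\cal I}$ its $\mu$-integral is at least $3c_0$ for
some $c_0>0$ and all $\vartheta$. By the uniform ergodic theorem, with
probability tending to 1 its empirical mean is at least $2c_0$ for all
$\vartheta$. On this event, for each $\vartheta$, at least $c_0n$ indices
satisfy
$$
|S(\vartheta,X_{j-1})-S(\vartheta_0,X_{j-1})|\ge c_0|\vartheta-\vartheta_0|.
$$
Let $\Omega_n$ be the intersection of this event with $\Omega_n(\lambda)$, and
write $\Ex^*$ for $\Ex_0[\,\cdot\,;\Omega_n]$. By Lemma \ref{L1}(a) it suffices
to work on $\Omega_n$ with $\lambda$ fixed. The constants below may depend on
$\lambda$, but not on $n$ or on the points and intervals considered.

Put $D_j=D(S(\vartheta_u,X_{j-1})-S(\vartheta_0,X_{j-1}))$. Since
$\Ex^{j-1}\sqrt{z_j(u)}=1-D_j/2$, the variable
$\sqrt{Z_n(u)}\exp(\sum_jD_j/2)$ has mean at most 1. For $u\in\UU_n$ we have
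$\varphi_n|u|\le b-a$, so \eqref{low} gives $\sum_jD_j\ge c|u|^\beta$ on
$\Omega_n$ as soon as $|u|\ge1/c_0$. Thus
\begin{equation}
\label{decay}
\Ex^*\sqrt{Z_n(u)}\le Ce^{-c|u|^\beta},\qquad u\in\UU_n.
\end{equation}
The sum $\sum_j\bar\eta_j=\int Z_n'(u)\,\dd u$ is the difference of the values
of $Z_n$ at the ends of $\UU_n$. By \eqref{decay} it tends to zero.

{\it Step 2: increments.} For $J=[u,v]$ with $|J|\le1$ put
$$
R(J)=\sqrt{w(J)}\,\|\chi(J)\|+\left|\sqrt{Z_n(v)}-\sqrt{Z_n(u)}\right|.
$$
We claim that
\begin{equation}
\label{R}
\Ex^*R(J)^2\le C|J|^\beta.
\end{equation}
Let $\delta_j=S(\vartheta_v,X_{j-1})-S(\vartheta_u,X_{j-1})$. By \eqref{up},
$nD(\delta_j)\le CK(X_{j-1})^2|J|^\beta$. Hence
$\sum_{j\le j_*}D(\delta_j)\le C_1|J|^\beta$ for some constant $C_1$.

Let $y_j=\chi(\ln(f_j(\vartheta_v)/f_j(\vartheta_u)))$. Since
$w(J)\le Z_n(u)$, a change of measure gives
$$
\Ex^*w(J)\|\chi(J)\|^2\le\Ex_u\left[\|y\|^2;\ \Omega_n(\lambda)\right].
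$$
Under $\Pb_u$ the conditional law of $y_j$ is that of $\zeta_\delta$ with
$\delta=\delta_j$. Apply \eqref{zeta} to the conditional means and second
moments, and Lemma \ref{L1}(b) to the centered $y_j$ divided by
$C|J|^{\beta/2}$. This bounds the last expectation by $C|J|^\beta$.

For the second term of $R(J)$, let $\Pb'$ be the law which uses the parameter
$\vartheta_v$ at the steps $j\le j_*$ and $\vartheta_u$ afterwards. It coincides
with $\Pb_v$ on $\Omega_n(\lambda)$. So, with
$r_j=\sqrt{f_j(\vartheta_v)/f_j(\vartheta_u)}$,
$$
\Ex^*\left|\sqrt{Z_n(v)}-\sqrt{Z_n(u)}\right|^2
\le\int\left(\sqrt{\dd\Pb'}-\sqrt{\dd\Pb_u}\right)^2
=2-2\Ex_u\prod_{j\le j_*}r_j.
$$
We may suppose that $C_1|J|^\beta<1$. The product
$\prod_{j\le j_*}r_j/(1-D(\delta_j)/2)$ has $\Pb_u$-mean 1, and the product of
its denominators is at least $1-C_1|J|^\beta/2$. Hence the right-hand side is
at most $C_1|J|^\beta$, and \eqref{R} is proved.

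{\it Step 3: halving an interval.} Let $I\subset[k,k+1]$, $k\in\mathbb{Z}$, be
a dyadic interval with halves $I^-$ and $I^+$. Put
$$
e(I)=\Xi(I^-)+\Xi(I^+)-\Xi(I).
$$
If $w_0$ is the least value of $Z_n$ at the ends and the midpoint of $I$, then
$$
e(I)=w_0\left[\chi(I^-)+\chi(I^+)-\chi(I)\right]
+\sum_{J\in\{I^-,I^+,I\}}\pm\left(w(J)-w_0\right)\chi(J).
$$
For the first term we use the inequality
$$
|\chi(s)+\chi(t)-\chi(s+t)|\le12\left(\chi(s)^2+\chi(t)^2\right),
$$
whose left side is at most 3 and vanishes for $|s|,|t|\le1/2$. For the other
terms we use $0\le w(J)-w_0\le2\sqrt{w(J)}\,(R(I^-)+R(I^+))$. We obtain
\begin{equation}
\label{sew}
\|e(I)\|\le C\left(R(I^-)^2+R(I^+)^2+R(I)^2\right).
\end{equation}

Next let $J=[u,v]\subset[k,k+1]$. If $J$ does not meet $\UU_n$, then
$\Xi(J)=0$. Otherwise $Z_n(u)=Z_n(u')$ for a point $u'\in J\cap\UU_n$. Since
$\|\Xi(J)\|\le\sqrt{Z_n(u)}\,R(J)$ and $\min(1,t)\le t^{2/3}$, H\"older's
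inequality, \eqref{decay} and \eqref{R} give
\begin{equation}
\label{Xi}
\Ex^*\min\left(1,\|\Xi(J)\|\right)\le
\left(\Ex^*\sqrt{Z_n(u)}\right)^{2/3}\left(\Ex^*R(J)^2\right)^{1/3}
\le Ce^{-c|k|^\beta}.
\end{equation}
From \eqref{R}, \eqref{sew} and \eqref{Xi},
\begin{equation}
\label{e}
\Ex^*\min\left(1,\|e(I)\|\right)\le
C\min\left(|I|^\beta,e^{-c|k|^\beta}\right).
\end{equation}

{\it Step 4: summation.} For fixed $n$, the sum of $\Xi_j(J)$ over all dyadic
$J$ of length $2^{-m}$ tends to $\bar\eta_j$ as $m\to\infty$. To see this, note
that $\min(s,t)|\ln(t/s)|\le|t-s|$ implies
\begin{equation}
\label{dom}
|\Xi_j(J)|\le|z_j(v)-z_j(u)|\,\max_J\prod_{i\ne j}z_i.
\end{equation}
At each point where $z_j$ is differentiable, the step functions $\Xi_j(J)/|J|$
converge to $z_j'\prod_{i\ne j}z_i$. This is evident if $Z_n>0$ at this point.
If $Z_n=0$, then either $\prod_{i\ne j}z_i=0$ or $z_j=z_j'=0$, and it follows
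from \eqref{dom}. By \eqref{dom} and the absolute continuity of $z_j$, the step
functions are uniformly integrable. They vanish outside a bounded interval, so
their integrals converge.

Consequently
$$
\bar\eta=\sum_{k\in\mathbb{Z}}\Xi([k,k+1])
+\sum_{m\ge0}\ \sum_{|I|=2^{-m}}e(I).
$$
The vector $\eta^N$ is the part of this series with intervals inside $[-N,N]$
and $m<N$. The bounds \eqref{Xi} and \eqref{e} for its terms do not depend on
$n$. They are summable, because for $\beta>1$
$$
\sum_{k\in\mathbb{Z}}\sum_{m\ge0}2^m
\min\left(2^{-m\beta},e^{-c|k|^\beta}\right)<\infty.
$$
As $\min(1,\cdot)$ is subadditive, $\Ex^*\min(1,\|\bar\eta-\eta^N\|)$ tends to
zero as $N\to\infty$, uniformly in $n$. Finally, for fixed $N$ the norm
$\|\eta^N\|$ is bounded in probability by \eqref{decay} and \eqref{R}.
Therefore so is $\|\bar\eta\|$. \hfill$\Box$

\subsection{The Tests.}

We now find the limit of $U_n$ under $\Pb_{n,g}$ for any $g\in L^2(\mu)$,
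assuming all four conditions. The hypothesis corresponds to $g=0$. By Lemma
\ref{L2} and Le Cam's first lemma, $\Pb_{n,g}$ is contiguous to $\Pb_0$. Hence
Lemma \ref{L3} and the limits in probability of Lemma \ref{L2} hold under
$\Pb_{n,g}$ too.

Let $\tau^{-1}$ be the quantile function of \eqref{tau}. Put
$$
\gamma(s)=\frac{g}{h}\left(\tau^{-1}(s)\right),\quad
q(u,t)=\frac{|t|^{2H}-|u-t|^{2H}}2,\quad
\langle t\rangle=|t|^{2H-1}\sgn(t).
$$
The function $\gamma$ is defined for almost all $s\in(0,1)$ and belongs to
$L^{2H}(0,1)$. We have $\partial_uq(u,t)=H\langle t-u\rangle$. Let $W(t,u)$ be
the centered Gaussian field with covariance $\min(t,t')\rho(u,u')$.

The sequence $(S(\vartheta_u,\cdot)-S(\vartheta_0,\cdot))/\varphi_n$ is
admissible, with limit $uh$ and majorant $|u|K$. The change of time enters
through the identity $\rho(uh,u'h)=|h|^{2H}\rho(u,u')$. By this identity, Lemma
\ref{L2} and Le Cam's third lemma \cite[Section 3.10]{VW},
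\begin{equation}
\label{field}
\sum_j\ln z_j(u)\,\1_{\{X_{j-1}<x\}}\Longrightarrow
W(\tau(x),u)+\int_0^{\tau(x)}q(u,\gamma(s))\,\dd s
\end{equation}
as processes in $x$, jointly for finitely many $u$. In particular the
finite-dimensional distributions of $Z_n$ converge to those of
$$
Z(u)=\exp\left\{W(1,u)-\Phi(u)\right\},\qquad
\Phi(u)=-\int_0^1q(u,\gamma(s))\,\dd s.
$$
The function $\Phi$ is strictly convex and $\Phi(u)\sim|u|^{2H}/2$ at infinity,
while the fBm $W(1,u)$ is $O(|u|)$. So $Z$ is positive, continuous and decays
faster than exponentially. The field $W^\circ(t,u)=W(t,u)-tW(1,u)$ has
covariance $(\min(t,t')-tt')\rho(u,u')$ and is independent of $Z$.

For a nonnegative function $w$ define
\begin{align*}
\sigma_w^2&=H(2H-1)\iint w(u)\,w(v)\,|u-v|^{2H-2}\,\dd u\,\dd v,\\
\Psi_w(y)&=H\int w(u)\,\langle y-u\rangle\,\dd u,\\
\Gamma_w(t)&=\int_0^t\Psi_w(\gamma(s))\,\dd s-t\int_0^1\Psi_w(\gamma(s))\,\dd s.
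\end{align*}
For a step function $w$, the number $\sigma_w^2$ is the variance of its
integral with respect to the fBm. Let $w_N$ equal $\min(Z(u),Z(v))$ on each
$[u,v]\in{\cal J}_N$ and vanish outside $[-N,N]$. Given $Z$, the process
$$
\sum_{[u,v]\in{\cal J}_N}\min(Z(u),Z(v))\left[W^\circ(t,v)-W^\circ(t,u)\right]
$$
is centered Gaussian with covariance $\sigma_{w_N}^2(\min(t,t')-tt')$. Jointly
with $Z$ it therefore has the law of $\sigma_{w_N}B(t)$, where the Brownian
bridge $B$ is independent of $Z$.

For fixed $N$, with probability tending to 1, we have
$\chi_j(J)=\ln z_j(v)-\ln z_j(u)$ for all $j$ and all $J=[u,v]\in{\cal J}_N$.
Hence \eqref{field} and Lemma \ref{L2} give, jointly with the
finite-dimensional distributions of $Z_n$,
\begin{align*}
\sum_j\eta_j^N\left(\1_{\{X_{j-1}<x\}}-\tau(x)\right)&\Longrightarrow
\sigma_{w_N}B(\tau(x))+\Gamma_{w_N}(\tau(x)),\\
\sum_j(\eta_j^N)^2\,\1_{\{X_{j-1}<x\}}&\Longrightarrow\sigma_{w_N}^2\tau(x).
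\end{align*}
As $N\to\infty$, dominated convergence gives, with probability 1,
$\sigma_{w_N}\to\sigma_Z\in(0,\infty)$ and $\Gamma_{w_N}\to\Gamma_Z$ uniformly.
If $\eta^N$ is replaced by $\bar\eta$, then the first sum and the square root
of the second change by at most $2\|\bar\eta-\eta^N\|$. By Lemma \ref{L3} both
limits therefore hold with $\bar\eta$ and $Z$ in place of $\eta^N$ and $w_N$.
By the same lemma the term $\tau(x)\sum_j\bar\eta_j$ is negligible. We divide
by $(\sum_j\bar\eta_j^2)^{1/2}$ and arrive at
\begin{equation}
\label{lim}
U_n(x)\Longrightarrow B(\tau(x))+\frac{\Gamma_Z(\tau(x))}{\sigma_Z},\qquad
\sup_x|\tau_n(x)-\tau(x)|\longrightarrow0.
\end{equation}
The limit process is continuous on $[-\infty,\infty]$. So $\Delta_n$ and
$\Delta_n^*$ converge in law to the squared $L^2(0,1)$ norm and to the uniform
norm of $B+\Gamma_Z/\sigma_Z$.

Define $c_\alpha,d_\alpha$ by
$\Pb(\int_0^1B^2\,\dd t>c_\alpha)=\Pb(\sup|B|>d_\alpha)=\alpha$. Since
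$\Gamma_Z=0$ for $g=0$, we have proved the first result.

\begin{proposition}
\label{P1}
Let ${\cal F},{\cal L},{\cal R},{\cal I}$ hold. Under ${\cal H}_0$ we have
$U_n\Rightarrow B(\tau(\cdot))$, and $\tau_n\to\tau$ uniformly in probability.
The convergence is joint with that of the finite-dimensional distributions of
$Z_n$, and $B$ is independent of $Z$. The tests
$$
\hat\psi_n=\1_{\{\Delta_n>c_\alpha\}},\qquad
\psi_n^*=\1_{\{\Delta_n^*>d_\alpha\}}
$$
are ADF and lie in ${\cal K}_\alpha$.
\end{proposition}

We turn to the {\it power}. Suppose that $\gamma$ is not a.e. constant. As
$H>1/2$, the function $\Psi_Z$ is strictly increasing, and so $\Gamma_Z\ne0$.
Further, $\Gamma_Z$ vanishes at 0 and 1, and $\Gamma_Z'\in L^2(0,1)$ because
$2(2H-1)\le2H$. The acceptance set $E$ of either test is convex and symmetric.
Given $Z$, consider the probability that $B+s\Gamma_Z\in E$ as a function of
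$s\ge0$. It is nonincreasing by Anderson's inequality \cite{An} and real
analytic by the Cameron-Martin formula. It equals $1-\alpha$ at zero and tends
to 0 at infinity. Hence it is strictly decreasing. The Cameron-Martin formula
also shows that the limit statistics have no atoms. Thus the power converges,
and its limit exceeds $\alpha$.

Next replace $g$ by $tg$ and let $t\to\infty$, keeping the notation
$\gamma,\Phi$ for the original $g$. By self-similarity we can realize the
corresponding processes $Z$ with a single fBm $\tilde W$:
$$
\ln Z(tv)=t^H\tilde W(v)-t^{2H}\Phi(v).
$$
Fix a trajectory of $\tilde W$. Put $\pi_t=Z/\int Z$, so that
$\Gamma_Z/\sigma_Z=\Gamma_{\pi_t}/\sigma_{\pi_t}$, and let $v_0$ minimize
$\Phi$. By Laplace's method the points of maximum of $v\mapsto Z(tv)$ tend to
$v_0$, and $\int|u/t-v_0|\,\pi_t(u)\,\dd u\to0$. The function
$\langle\cdot\rangle$ is H\"older continuous on $\RR$. Therefore, uniformly in
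$s$,
$$
t^{1-2H}\,\Psi_{\pi_t}(t\gamma(s))\longrightarrow
H\langle\gamma(s)-v_0\rangle.
$$
It follows that $t^{1-2H}\Gamma_{\pi_t}$ converges uniformly to a nonzero
continuous function.

The trajectory $\tilde W$ is locally H\"older of order $1/2$ and $\Phi$ is
locally Lipschitz. So $\ln Z(tv)$ varies by $O(1)$ within distance $t^{-2H}$ of
its point of maximum. This gives $\sup\pi_t=O(t^{2H-1})$. Splitting the double
integral at $|u-v|=1/\sup\pi_t$ we get
$\sigma_{\pi_t}^2\le C(\sup\pi_t)^{2-2H}$. Hence both norms of
$\Gamma_Z/\sigma_Z$ grow at least like $t^{H(2H-1)}$, and the limit power tends
to 1.

Finally, if $\epsilon_n\to0$, then $\epsilon_ng$ is admissible with limit 0. By
Lemma \ref{L2} the likelihood ratio tends to 1, so the total variation distance
between $\Pb_{n,\epsilon_ng}$ and $\Pb_0$ tends to zero. This completes the
proof of the second result.

\begin{proposition}
\label{P2}
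Let ${\cal F},{\cal L},{\cal R},{\cal I}$ hold and $g\in L^2(\mu)$. Suppose
that $g/h$ is not $\mu$-a.e. constant on $\{h\ne0\}$. Then for every $t>0$ the
power of each of the tests $\hat\psi_n,\psi_n^*$ against
$S(\vartheta_0,\cdot)+t\varphi_ng$ has a limit greater than $\alpha$, and this
limit tends to 1 as $t\to\infty$. Against
$S(\vartheta_0,\cdot)+o(\varphi_n)\,g$ the power of every test in
${\cal K}_\alpha$ tends to $\alpha$.
\end{proposition}

As in \cite{Kut}, a deviation carried by the set $\{h=0\}$ is not seen. We do
not study fixed alternatives here.

\bigskip
{\bf Example.} Let
$$
X_j=\vartheta X_{j-1}+\varepsilon_j,\qquad\Theta=(-1,1),\qquad
f(y)=c\,e^{-|y|^\kappa},\qquad0<\kappa<\tfrac12.
$$
The conditions ${\cal R}$ and ${\cal I}$ are satisfied. Since
$|\ln f(y-\delta)-\ln f(y)|\le|\delta|^\kappa$, the condition ${\cal L}$ holds
and
$$
D(\delta)\sim\frac{f(0)}4\,|\delta|^{2\kappa+1}
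\int\left(|y-1|^\kappa-|y|^\kappa\right)^2\dd y.
$$
So ${\cal F}$ holds with $H=\kappa+1/2$. Up to a common positive factor,
$$
\eta_j=X_{j-1}\int_{-1}^1
\frac{\sgn(X_j-\vartheta X_{j-1})}{|X_j-\vartheta X_{j-1}|^{1-\kappa}}\,
\exp\Big\{-\sum_{i=1}^n|X_i-\vartheta X_{i-1}|^\kappa\Big\}\,\dd\vartheta.
$$
The tests are ADF and detect every $g\in L^2(\mu)$ which is not a multiple of
$x$ at the rate $n^{-1/(2\kappa+1)}$. For $\kappa=1/4$ this is $n^{-2/3}$. The
same formula gives ADF tests for $\kappa=1/2$, where
$D(\delta)\sim c\,\delta^2\ln(1/|\delta|)$ and the rate is $(n\ln n)^{-1/2}$,
and for $\kappa>1/2$, where the Fisher information is finite.

\section{Further tests and models}

\subsection{Tests based on sums of residuals}
\label{other}

Let the four conditions hold with $H<1$, so that $\sqrt n\,\varphi_n\to0$.
Consider a sum
$$
T_n=\frac1{\sqrt n}\sum_{j=1}^nF(X_{j-1},\varepsilon_j),\qquad
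\Ex F(x,\varepsilon_1)=0,\qquad\Ex_0F(X_0,\varepsilon_1)^2<\infty.
$$
The variables $\sqrt n\,\chi(\ell_1(g))$ are bounded in $L^2$ by \eqref{up} and
\eqref{zeta}. They tend to zero a.s., because $f$ is differentiable a.e. Hence
$\sqrt n\,\Ex_0|F(X_0,\varepsilon_1)\chi(\ell_1(g))|\to0$. By the martingale
central limit theorem, $T_n$ and $\Lambda_n(g)$ are asymptotically independent.
So $T_n$ has the same limit law under $\Pb_{n,g}$ as under $\Pb_0$, and the
same is true for vectors of such sums.

Thus, if a tight process is asymptotically equivalent to a family of such sums,
then tests of asymptotic size $\alpha$ based on its continuous functionals have
limit power $\alpha$ against all the alternatives of Proposition \ref{P2}. This
applies to the marked empirical processes of \cite{KS}, \cite{KK} and to their
martingale transforms.

\subsection{Several parameters}

Now let $\vartheta_0$ be an interior point of $\Theta\subset\RR^d$. Assume
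${\cal F}$, ${\cal L}$ and, near $\vartheta_0$, the condition ${\cal R}$ with
the gradient in place of $\dot S$. Let
$h=\nabla_\vartheta S(\vartheta_0,\cdot)$ be nonzero in $L^2(\mu)$, and define
$\nu$ and $\varphi_n$ as before. Lemma \ref{L2} is unchanged. For
$Z_n(u)=L(\vartheta_0+\varphi_nu)/L(\vartheta_0)$ it gives
$\ln Z_n(u)\Rightarrow\Lambda(u\cdot h)$.

We say that tests $\psi_n$ are {\it asymptotically independent of the
likelihood} if
$$
{\rm Cov}_0\left(\psi_n,F(Z_n(u_1),\ldots,Z_n(u_m))\right)\longrightarrow0
$$
for all $u_1,\ldots,u_m$ and all bounded continuous $F$. Acceptance by such a
test does not alter the limit law of the likelihood, on which the later
inference about $\vartheta$ rests. The tests of Proposition \ref{P1} have this
property. In regular models it amounts to the familiar independence of a GoF
statistic and the MLE, and it costs only the directions $g$ which are linear in
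$h$. In singular models it costs much more.

\begin{proposition}
\label{P3}
Let $H<1$ and $g\in L^2(\mu)$. The following are equivalent.

{\rm (i)} $g=Q(h)$ $\mu$-a.e. for a Borel function $Q$ such that $Q(tv)=tQ(v)$
for all $t\in\RR$ and $v\in\RR^d$.

{\rm (ii)} $\Ex_{n,g}\psi_n-\Ex_0\psi_n\to0$ for all tests $\psi_n$ which are
asymptotically independent of the likelihood.
\end{proposition}
{\bf Proof.} Let $\Lambda^\circ=\Lambda-\Ex\Lambda$, and let ${\cal E}$ be the
closed linear span of $\Lambda^\circ(u\cdot h)$, $u\in\RR^d$. We first show
that (i) is equivalent to $\Lambda^\circ(g)\in{\cal E}$.

For $H<1$ we have $|t|^{2H}=c_H\int|e^{ist}-1|^2|s|^{-1-2H}\dd s$. Hence the
covariances of the variables $\Lambda^\circ(g)$ are the inner products of the
functions $e^{isg(x)}-1$ in $L^2({\sf m})$, where
$$
{\sf m}(\dd s,\dd x)=c_H|s|^{-1-2H}\dd s\,\nu(\dd x).
$$
These inner products are real. So $\Lambda^\circ(g)\in{\cal E}$ if and only if
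$e^{isg(x)}-1$ lies in the closed complex span of the functions
$e^{isu\cdot h(x)}-1$.

Let ${\sf m}'$ be the image of ${\sf m}$ under $(s,x)\mapsto sh(x)$, restricted
to $\RR^d\setminus\{0\}$. Suppose that $V\in L^2({\sf m}')$ is orthogonal to
all the functions $e^{iu\cdot z}-1$. Taking differences, we see that for each
$v$ the finite complex measure
$\overline{V(z)}(e^{iv\cdot z}-1)\,{\sf m}'(\dd z)$ has zero Fourier transform.
Letting $v$ run over the rational vectors we get $V=0$. The complex span thus
consists of all elements of $L^2({\sf m})$ of the form $V(sh(x))$ with
$V(0)=0$.

Under (i) the function $e^{isg(x)}-1$ has this form, with $V=e^{iQ}-1$.
Conversely, suppose that it has this form. Let $Q(v)$ be the number $t$ for
which $V(sv)=e^{ist}-1$ for almost all $s$, and let $Q(v)=0$ if there is no
such number. There is at most one such $t$, and $Q$ is Borel and homogeneous.
By Fubini's theorem $g=Q(h)$ $\mu$-a.e., which is (i).

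Let $\Lambda^\circ(g)\in{\cal E}$ and $\epsilon>0$. Then $e^{\Lambda(g)}$ is
within $\epsilon$ in $L^1$ of a bounded continuous function $F$ of finitely
many variables $e^{\Lambda(u_i\cdot h)}$. Put
$F_n=F(Z_n(u_1),\ldots,Z_n(u_m))$. By contiguity the likelihood ratios
$e^{\Lambda_n(g)}$ are uniformly integrable and the singular part of
$\Pb_{n,g}$ is negligible. So Lemma \ref{L2} gives
$\limsup_n\Ex_0|e^{\Lambda_n(g)}-F_n|\le\epsilon$, and therefore
$$
\limsup_n|\Ex_{n,g}\psi_n-\Ex_0\psi_n|\le
\limsup_n|{\rm Cov}_0(\psi_n,F_n)|+2\epsilon=2\epsilon.
$$
This proves (ii).

Let $\Lambda^\circ(g)\notin{\cal E}$, and let $T\ne0$ be its component
orthogonal to ${\cal E}$. It is an $L^2$ limit of affine combinations
$T^{(m)}$ of $\Lambda(g)$ and finitely many $\Lambda(u\cdot h)$. Replace these
variables by $\Lambda_n(g)$ and $\ln Z_n(u)$, and let $m=m_n\to\infty$ slowly
enough. We obtain statistics $T_n$ which converge in law to $T$, jointly with
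$\Lambda_n(g)$ and the finite-dimensional distributions of $Z_n$. The tests
$\1_{\{T_n>0\}}$ are asymptotically independent of the likelihood. By Le Cam's
third lemma the limit mean of $T_n$ under $\Pb_{n,g}$ is $\Ex T^2>0$. Hence
(ii) fails. \hfill$\Box$

\bigskip
For $d=1$ homogeneous functions are linear. So, if $h\ne0$ a.e., the tests of
Proposition \ref{P1} detect every direction which any test independent of the
likelihood can detect. For $S=\vartheta_1+\vartheta_2x$ we have $h(x)=(1,x)$,
and every $g$ satisfies (i) with $Q(v_1,v_2)=v_1g(v_2/v_1)$, $Q(0,v_2)=0$. In
the limit, the likelihood of this two-parameter model determines the likelihood
ratios of all the nonparametric local alternatives. The proposition says
nothing about tests which depend on the likelihood, such as tests calibrated by
simulation.

\subsection{The case of a density with a zero}

The condition ${\cal L}$ cannot be omitted from Proposition \ref{P1}. Take
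$S(\vartheta,x)=\vartheta$ and the gamma density $f(y)=c\,y^{2H-1}e^{-y}$,
$y>0$, with $1/2<H<1$. Then $D(\delta)\sim c|\delta|^{2H}$ and
${\cal F},{\cal R},{\cal I}$ hold, so Lemma \ref{L3} applies. With
$u_j=\varepsilon_j/\varphi_n$ we have
$$
\bar\eta_i-\bar\eta_j=(2H-1)\int Z_n(u)
\left(\frac1{u_j-u}-\frac1{u_i-u}\right)\dd u,
$$
where the integral is over $u\in\UU_n$, $u<\min_ku_k$.

Since $\Pb_0(u_1\le1)\ge c/n$, with probability bounded away from zero there
are indices with $u_j\le1$ and $u_i\ge3$. For them the integrand is nonnegative
and
$$
\bar\eta_i-\bar\eta_j\ge\frac{2H-1}6\int_{-1}^0Z_n(u)\,\dd u.
$$
The last integral is bounded away from zero in probability, by \eqref{R} and
$Z_n(0)=1$. The norm $\|\bar\eta\|$ is bounded in probability. Hence the largest
jump of $U_n$ does not tend to zero in probability, and $U_n$ cannot converge
to a process with continuous trajectories.

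\begin{thebibliography}{99}

\bibitem{An} Anderson, T.W. (1955) The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities. {\it
Proc. Amer. Math. Soc.}, 6, 170-176.

\bibitem{BGT} Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987) {\it Regular
Variation.} Cambridge University Press, Cambridge.

\bibitem{DKKN} Dachian, S., Kordzakhia, N., Kutoyants, Yu.A. and Novikov, A.
(2018) Estimation of cusp location of stochastic processes: a survey. {\it
Statist. Inference Stoch. Processes}, 21, 345-362 (arXiv:1711.03740).

\bibitem{EPV} Escanciano, J.C., Pardo-Fern\'andez, J.C. and Van Keilegom, I.
(2018) Asymptotic distribution-free tests for semiparametric regressions with
dependent data. {\it Ann. Statist.}, 46, 1167-1196.

\bibitem{HH} Hall, P. and Heyde, C.C. (1980) {\it Martingale Limit Theory and
Its Application.} Academic Press, N.Y.

\bibitem{HK} Hjort, N.L. and Koning, A.J. (2002) Tests for constancy of model
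parameters over time. {\it J. Nonparametr. Stat.}, 14, 113-132.

\bibitem{IH} Ibragimov, I.A. and Has'minskii, R.Z. (1981) {\it Statistical
Estimation. Asymptotic Theory.} Springer, N.Y.

\bibitem{Kh81} Khmaladze, E.V. (1981) Martingale approach in the theory of
goodness-of-fit tests. {\it Theory Probab. Appl.}, 26, 240-257.

\bibitem{KK} Khmaladze, E.V. and Koul, H.L. (2004) Martingale transforms
goodness-of-fit tests in regression models. {\it Ann. Statist.}, 32, 995-1034.

\bibitem{KS} Koul, H.L. and Stute, W. (1999) Nonparametric model checks for
time series. {\it Ann. Statist.}, 27, 204-236.

\bibitem{Kut} Kutoyants, Yu.A. (2014) On score-functions and goodness-of-fit
tests for stochastic processes. arXiv:1403.7715.

\bibitem{Lo} Louis, T.A. (1982) Finding the observed information matrix when
using the EM algorithm. {\it J. Roy. Statist. Soc. B}, 44, 226-233.

\bibitem{Ny} Nyblom, J. (1989) Testing for the constancy of parameters over
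time. {\it J. Amer. Statist. Assoc.}, 84, 223-230.

\bibitem{Os} Ossiander, M. (1987) A central limit theorem under metric entropy
with $L_2$ bracketing. {\it Ann. Probab.}, 15, 897-919.

\bibitem{PR} Prakasa Rao, B.L.S. (1968) Estimation of the location of the cusp
of a continuous density. {\it Ann. Math. Statist.}, 39, 76-87.

\bibitem{RW} Rei\ss, M. and Wahl, M. (2019) Functional estimation and
hypothesis testing in nonparametric boundary models. {\it Bernoulli}, 25,
2597-2619.

\bibitem{VW} van der Vaart, A.W. and Wellner, J.A. (1996) {\it Weak Convergence
and Empirical Processes.} Springer, N.Y.

\bibitem{Yo} Young, L.C. (1936) An inequality of the H\"older type, connected
with Stieltjes integration. {\it Acta Math.}, 67, 251-282.

\end{thebibliography}
\end{document}
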